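# A Short Proof of the #P-Hardness of Shapley Value Computation for Non-Rewritable Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an ontology-mediated query made of an $\mathcal{ELHI}_\bot$ ontology and a union of conjunctive queries, which may be disconnected and may contain constants. A theorem of Bienvenu, Figueira and Lafourcade states that if this query has no first-order rewriting over consistent ABoxes, then two problems are #P-hard on consistent ABoxes: computing drastic Shapley values, and probabilistic evaluation with probabilities $1/2$ and $1$. We give a short proof of the full theorem, which assumes only the hardness of two classical counting problems on graphs. Adapting the dissociation technique of Amarilli and Ceylan, we show that the query simulates the existence of a path of length at most $d$, for some fixed $d$ with $3\le d\le\infty$. The ontology enters only through closure under homomorphisms. The proof also covers back-and-forth matches, which the original reduction overlooks.

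**Keywords:** Shapley value, ontology-mediated query answering, probabilistic query evaluation, homomorphism-closed queries, counting complexity

## 1. Introduction

The Shapley value [Sha53] divides the gain of a coalition among its members. Livshits et al. [LBKS21] used it to score the facts of a database by their contribution to a query answer. The score is now called the *drastic Shapley value*, and we write $\mathsf{SVC}_Q$ for the problem of computing it for a fixed query $Q$. This problem is closely tied to probabilistic query evaluation, $\mathsf{PQE}_Q$ [DFKM22, KOS24, BFL24b].

Bienvenu, Figueira and Lafourcade [BFL24a] studied both problems for ontology-mediated queries (OMQs) $Q=(\mathcal T,q)$ with $\mathcal T$ in the description logic $\mathcal{ELHI}_\bot$. For connected, constant-free, homomorphism-closed $q$, they derive an FP/#P-hard dichotomy from results on databases. Their main technical theorem concerns an arbitrary union of conjunctive queries (UCQ) $q$. It says that if $Q$ is not first-order (FO) rewritable w.r.t. consistent ABoxes, then $\mathsf{SVC}_Q$ and $\mathsf{PQE}_Q(\frac12;1)$ are #P-hard on consistent ABoxes.

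We prove this theorem with a single encoding of graphs as ABoxes. We choose an ABox satisfying $Q$ that is minimal in a suitable sense, and make copies of two of its individuals, so that each edge of the graph becomes one assertion. Minimality ensures that $Q$ fails when the two terminals of the graph are disconnected. Closure under homomorphisms ensures that otherwise only the distance between the terminals matters. Thus $Q$ behaves exactly like a reachability query, possibly with a length bound, and such queries are easily shown to be hard.

Section 2 fixes notation, and Section 3 treats the Shapley value and reachability. Section 4 proves the theorem. Section 5 recovers the dichotomy, over a finite signature, from the known classification of UCQs. Section 6 discusses the scope of the argument.

### Differences with respect to earlier proofs

The proof in [BFL24a, §6] uses canonical models and an unravelling theorem to find long paths in minimal supports. It then tracks the connected components of $q$ to locate an "unsplittable interface" on such a path, and ends by counting orderings for several variants of a bipartite graph. None of these steps is needed here, and constants and disconnected queries require no separate treatment. That proof also has a gap, described in Remark 6.

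The closest work to ours is that of Amarilli and Ceylan [AC22]. They prove that $\mathsf{PQE}_Q(\frac12;1)$ is hard for unbounded, constant-free, homomorphism-closed queries on binary signatures. Dissociation, tightness, the lexicographic minimisation and the choice of the two source problems are all theirs. Our Claims 7 and 8 are condensed versions of their arguments, extended to constants and to consistent ABoxes, with unary facts handled as in [Ama23]. We prove both claims in full.

Amarilli and Ceylan go on to define the iterates of an edge, distinguish iterable from non-iterable edges, and verify a separate coding for each case. We replace this part by one encoding and the folklore fact that a bipartite graph folds onto a shortest path (Claim 9). This determines $Q$ on *all* encoded graphs. As a result, the Shapley reduction can be carried out on graphs, without the connectedness hypothesis under which [BFL24b] transfers the hardness of unbounded queries to $\mathsf{SVC}$.

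## 2. Preliminaries

### 2.1. ABoxes and Queries

Fix a finite signature $\Sigma$ of concept names and role names, and a finite set $C$ of individuals, the constants of the query. Individuals outside $C$ are called *free*, and fresh individuals are always free. An *ABox* is a finite set of assertions $A(a)$ and $r(a,b)$ over $\Sigma$.

A *$C$-homomorphism* between two sets of facts is a map on their elements that preserves facts and fixes the elements of $C$. We write $\mathcal A\to\mathcal B$ if there is one. A Boolean query $Q$ is *$C$-hom-closed* if $\mathcal A\models Q$ and $\mathcal A\to\mathcal B$ imply $\mathcal B\models Q$. Every UCQ with constants in $C$ is $C$-hom-closed. We count *true* and *false* as UCQs. A *support* is an ABox that satisfies the query.

A class $\mathcal K$ of ABoxes is *closed under preimages* if $\mathcal A\to\mathcal B$ and $\mathcal B\in\mathcal K$ imply $\mathcal A\in\mathcal K$. A query is *unbounded on $\mathcal K$* if no UCQ agrees with it on all ABoxes of $\mathcal K$.

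### 2.2. Ontology-Mediated Queries

In $\mathcal{ELHI}_\bot$, a role is a role name or its inverse. Concepts are built from $\top$, $\bot$ and concept names using $D\sqcap D'$ and $\exists R.D$, where $R$ is a role. A TBox $\mathcal T$ is a finite set of inclusions between concepts or between roles. As in [BFL24a], the domain of an interpretation consists of individuals, which denote themselves, and of unnamed elements. We view an interpretation as a possibly infinite set of facts.

An ABox $\mathcal A$ is *consistent* if $(\mathcal A,\mathcal T)$ has a model. It satisfies the OMQ $(\mathcal T,q)$ if all these models satisfy $q$. The OMQ is *FO-rewritable w.r.t. consistent ABoxes* if some FO sentence agrees with it on all consistent ABoxes.

When $q$ is a UCQ, fixing a finite $\Sigma$ loses nothing: take the names in $\mathcal T$ and $q$, together with one spare concept name. An assertion over any other name only puts its individuals into the domain, which the spare name does as well. Reading that name as "occurs in the ABox" turns a rewriting over $\Sigma$ into a rewriting over all names.

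The following standard fact is all that the main theorem needs from description logic.

**Lemma 1.** *Let $\mathcal T$ be an $\mathcal{ELHI}_\bot$ TBox and let $q$ be $C$-hom-closed. Then $(\mathcal T,q)$ is $C$-hom-closed, and the class of consistent ABoxes is closed under preimages.*

*Proof.* Let $h$ witness $\mathcal A\to\mathcal B$, and let $\mathcal J$ be a model of $(\mathcal B,\mathcal T)$. Add unnamed elements to the individuals of $\mathcal A$ so as to extend $h$ to a surjection $g$ onto the domain of $\mathcal J$. Define $\mathcal I$ on the domain of $g$ by letting a fact hold iff its image under $g$ holds in $\mathcal J$.

By induction on concepts, $e\in D^{\mathcal I}$ iff $g(e)\in D^{\mathcal J}$, where surjectivity is used for $\exists R.D$. Hence $\mathcal I$ is a model of $(\mathcal A,\mathcal T)$, which proves the second statement. Moreover $g$ witnesses $\mathcal I\to\mathcal J$. So if $\mathcal A\models(\mathcal T,q)$, then $\mathcal I\models q$ and thus $\mathcal J\models q$, which proves the first. ∎

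### 2.3. Complexity

The query is always fixed, and reductions are polynomial-time Turing reductions. We use the #P-hardness of two problems, shown by Provan and Ball [PB83]:

- counting the independent sets of a bipartite graph;
- counting the sets of edges of an undirected graph that connect two given vertices.

## 3. Shapley Value: Definition & Hardness on Networks

### 3.1. Shapley Values and Probabilities

An input is an ABox $\mathcal A=\mathcal A_{\mathsf n}\uplus\mathcal A_{\mathsf x}$, partitioned into *endogenous* and *exogenous* assertions. Its *lineage* for $Q$ is the Boolean function $\varphi$ on subsets of $\mathcal A_{\mathsf n}$ with $\varphi(S)=1$ iff $S\cup\mathcal A_{\mathsf x}\models Q$.

The *drastic Shapley value* $\mathrm{Sh}_\varphi(\alpha)$ of $\alpha\in\mathcal A_{\mathsf n}$ is the expectation of $\varphi(S\cup\{\alpha\})-\varphi(S)$, where $S$ is the set of predecessors of $\alpha$ in a uniformly random ordering of $\mathcal A_{\mathsf n}$. The problem $\mathsf{SVC}_Q$ asks for this value.

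Let $S_p$ contain each endogenous assertion independently with probability $p$, and put
$$F_\varphi(p)=\Pr[\varphi(S_p)=0].$$
This is a polynomial of degree at most $|\mathcal A_{\mathsf n}|$. The problem $\mathsf{PQE}_Q(\frac12;1)$ asks for $1-F_\varphi(\frac12)$. The problem $\mathsf{SPPQE}_Q$ asks for $1-F_\varphi(p)$, where a rational $p\in(0,1]$ is part of the input. All three problems depend on the input ABox only through its lineage.

A random ordering can be drawn by giving the assertions independent uniform arrival times in $[0,1]$. Conditioning on the arrival time of $\alpha$ gives Owen's formula [Owe72]:
$$\mathrm{Sh}_\varphi(\alpha)=\int_0^1 \mathbb E\big[\varphi(S_p\cup\{\alpha\})-\varphi(S_p\setminus\{\alpha\})\big]\,dp. \tag{1}$$
The next lemma is the padding argument of [LBKS21, BFL24b], expressed through this formula.

**Lemma 2.** *Let $\varphi$ be a Boolean function of $n$ variables, and let $\varphi_k=\varphi\vee z_0\vee\dots\vee z_k$, where the $z_i$ are new variables. Then $F_\varphi$ can be computed in polynomial time from the values $\mathrm{Sh}_{\varphi_k}(z_0)$ for $0\le k\le n$.*

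*Proof.* Write $F_\varphi(p)=\sum_{j=0}^n a_j(1-p)^j$. The variable $z_0$ changes the value of $\varphi_k$ exactly when $\varphi,z_1,\dots,z_k$ are all false. By (1),
$$\mathrm{Sh}_{\varphi_k}(z_0)=\int_0^1(1-p)^kF_\varphi(p)\,dp=\sum_{j=0}^n\frac{a_j}{j+k+1}.$$
The matrix of this system is the Gram matrix of the linearly independent functions $(1-p)^j$ on $[0,1]$. It is therefore invertible, and Gaussian elimination yields the $a_j$. ∎

### 3.2. Hardness of Length-Bounded Reachability

A *network* is an undirected graph $N$ with vertex set $\{s\}\uplus X\uplus Y\uplus\{t\}$, where $X$ and $Y$ are non-empty, and every edge has the form $sx$, $xy$ or $yt$ with $x\in X$ and $y\in Y$. It is bipartite, with sides $X\cup\{t\}$ and $Y\cup\{s\}$. So the distance $\mathrm{dist}(N)$ from $s$ to $t$ lies in $\{3,5,7,\dots\}\cup\{\infty\}$.

For $d$ in this set, a network satisfies $\mathsf{Reach}_d$ if it has an $s$–$t$ path with at most $d$ edges. In particular, $\mathsf{Reach}_\infty$ says that $s$ and $t$ are connected. The definitions of Section 3.1 apply to networks, with edges in place of assertions and the vertex set held fixed. (The probability of $\mathsf{Reach}_d$ is known as diameter-constrained reliability [CP04].)

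**Proposition 3.** *For every $d\in\{3,5,7,\dots\}\cup\{\infty\}$, both $\mathsf{PQE}(\frac12;1)$ and $\mathsf{SVC}$ are #P-hard for $\mathsf{Reach}_d$ on networks.*

*Proof.* Solving $\mathsf{PQE}(\frac12;1)$ amounts to counting the sets on which the lineage is true, or those on which it is false.

Suppose that $d$ is finite, and let $G$ be a bipartite graph with non-empty sides $U$ and $V$. Replace each edge by an exogenous path with $d-2$ edges. Join $s$ to every vertex of $U$, and $t$ to every vertex of $V$, by endogenous edges, which thus correspond to the vertices of $G$. Since $d-2$ is odd, this is a network. An $s$–$t$ path with at most $d$ edges must traverse exactly one subdivided edge of $G$. So the lineage is false exactly on the independent sets of $G$.

Suppose that $d=\infty$, and let $G$ be a graph with given vertices $a$ and $b$. Subdivide each edge once, making one half endogenous and the other exogenous. Put the old vertices in $X$ and the new ones in $Y$. Add exogenous edges $sa$, $by$ and $yt$, where $y\in Y$ is a further new vertex. The lineage is true exactly on the edge sets of $G$ that connect $a$ and $b$.

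For $\mathsf{SVC}$, take any partitioned network, with lineage $\varphi$. Add $k+1$ paths of length $3$ from $s$ to $t$, each with new inner vertices and exactly one endogenous edge. The lineage becomes $\varphi_k$, so Lemma 2 reduces $\mathsf{PQE}(\frac12;1)$ to $\mathsf{SVC}$. ∎

## 4. Proving the #P-Hardness Result

We can now state the theorem of [BFL24a, §6].

**Theorem 4.** *Let $Q=(\mathcal T,q)$, where $\mathcal T$ is an $\mathcal{ELHI}_\bot$ TBox and $q$ is a Boolean UCQ, possibly disconnected and possibly with constants. If $Q$ is not FO-rewritable w.r.t. consistent ABoxes, then $\mathsf{SVC}_Q$ and $\mathsf{PQE}_Q(\frac12;1)$ are #P-hard on consistent ABoxes.*

Since UCQs are FO sentences, such a $Q$ is unbounded on the class of consistent ABoxes. By Lemma 1, Theorem 4 is therefore a special case of the following.

**Theorem 5.** *Let $Q$ be a $C$-hom-closed query on ABoxes over $\Sigma$, with $C$ and $\Sigma$ finite, and let $\mathcal K$ be closed under preimages. If $Q$ is unbounded on $\mathcal K$, then $\mathsf{SVC}_Q$ and $\mathsf{PQE}_Q(\frac12;1)$ are #P-hard on ABoxes from $\mathcal K$.*

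### 4.1. Proof Idea via Two Small Ontologies

Let $q=\exists z\,(A(z)\wedge B(z))$, and consider
$$\mathcal T_1=\{\exists r^-.A\sqsubseteq A\},\qquad \mathcal T_2=\mathcal T_1\cup\{\exists r.A\sqsubseteq A\}.$$
Both OMQs have the support $\{A(u),r(u,v),B(v)\}$. Encode a network by copies of these three assertions: $A(x)$ for each edge $sx$, $r(x,y)$ for each edge $xy$, and $B(y)$ for each edge $yt$.

Under $\mathcal T_1$, the concept $A$ only travels forwards along $r$, and the OMQ expresses $\mathsf{Reach}_3$. Under $\mathcal T_2$ it travels in both directions, and the OMQ expresses $\mathsf{Reach}_\infty$. We shall see that every unbounded query has a support with three assertions that can be used in this way.

**Remark 6.** The reduction in [BFL24a, §6.2] inserts a bipartite graph $G$, with exogenous edges, into a long path of a minimal support. It relies on the query being false whenever the selected vertices are independent in $G$. This fails for $(\mathcal T_2,q)$, wherever $G$ is inserted. If $G$ is the path $x_1y_1x_2y_2$, then $\{x_1,y_2\}$ is independent, yet $A$ travels from $x_1$ to $y_2$. Amarilli and Ceylan [AC22, §2] noted a similar problem with back-and-forth matches in [JL12].

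### 4.2. The General Case

Fix $Q$ and $\mathcal K$ as in Theorem 5. Given an ABox $\mathcal A$ and distinct free individuals $u$ and $v$, let

- $L$ be the set of assertions that mention $u$ but not $v$;
- $M$ be the set of those that mention both;
- $R$ be the set of those that mention $v$ but not $u$.

As arities are at most two, $M$ mentions no third individual. We write $S[x,y]$ for the result of replacing $u$ by $x$ and $v$ by $y$ in $S$. To *dissociate* the pair $(u,v)$ is to form
$$\mathcal A^{uv}=(\mathcal A\setminus M)\ \cup\ M[u,v']\ \cup\ M[u',v],$$
where $u'$ and $v'$ are fresh. Since $\mathcal A^{uv}\to\mathcal A$, dissociation never leaves $\mathcal K$. The triple $(\mathcal A,u,v)$ is *tight* if $\mathcal A\in\mathcal K$, $\mathcal A\models Q$ and $\mathcal A^{uv}\not\models Q$.

**Claim 7.** *There is a tight triple.*

*Proof.* Suppose not, and let $\mathcal A\in\mathcal K$ be a support. Dissociate, one after another, all pairs of the original free individuals of $\mathcal A$. The result is a support $\mathcal A'$ with $\mathcal A'\to\mathcal A$. It consists of assertions over $C$ and of one *star* for each original free individual $a$, namely the assertions that mention $a$. The other free individuals of this star are fresh *leaves*, which occur only together with $a$. Distinct stars share no free individual.

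Within each star, merge leaves that are attached by the same role names in the same directions. As $\Sigma$ and $C$ are finite, only finitely many stars are now possible, up to renaming of free individuals. Merge stars that are equal up to such a renaming. The result $\mathcal A''$ is both a $C$-homomorphic image and a subset of $\mathcal A'$. So $\mathcal A''$ is a support, $\mathcal A''\to\mathcal A$, and $|\mathcal A''|\le m$ for some $m$ depending only on $\Sigma$ and $C$.

Up to renaming of free individuals, there are finitely many supports of size at most $m$. Read each as a conjunctive query whose variables are its free individuals. Their disjunction implies $Q$, because $Q$ is $C$-hom-closed, and we have just seen that it holds in every support from $\mathcal K$. This contradicts unboundedness. ∎

The *weight* of a triple is the pair $(|M|,\,|L|+|R|)$. From now on, fix a tight triple $(\mathcal A,u,v)$ of lexicographically least weight.

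None of $L$, $M$, $R$ is empty. Otherwise we would have $\mathcal A\to\mathcal A^{uv}$, via $u\mapsto u'$, the identity, or $v\mapsto v'$ respectively. Pick $\lambda\in L$, $\mu\in M$ and $\rho\in R$. Given a network $N$, regard the vertices in $X\cup Y$ as fresh individuals, and define
$$\mathcal A_N=\bigcup_{x\in X,\,y\in Y}(\mathcal A\setminus\{\lambda,\mu,\rho\})[x,y]\ \cup\ \{\lambda[x]\mid sx\in N\}\ \cup\ \{\mu[x,y]\mid xy\in N\}\ \cup\ \{\rho[y]\mid yt\in N\}.$$
Here $\lambda[x]$ is $\lambda$ with $u$ replaced by $x$, and $\rho[y]$ is $\rho$ with $v$ replaced by $y$. We call the big union the *background*. It depends only on the vertices of $N$.

Sending $X$ to $u$ and $Y$ to $v$ shows that $\mathcal A_N\to\mathcal A$, so $\mathcal A_N\in\mathcal K$. The same map shows that no assertion coming from an edge lies in the background. Distinct edges give distinct assertions.

A *morphism* of networks $N\to N'$ fixes $s$ and $t$, sends $X$ into $X'$ and $Y$ into $Y'$, and preserves edges. Extended by the identity on all other individuals, it witnesses $\mathcal A_N\to\mathcal A_{N'}$.

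**Claim 8.** *If $s$ and $t$ are disconnected in $N$, then $\mathcal A_N\not\models Q$.*

*Proof.* Let $N_0$ be the network formed by the two disjoint paths $s\,x_s\,y_s$ and $x_t\,y_t\,t$. There is a morphism $N\to N_0$: send the vertices of $X\cup Y$ that are reachable from $s$ to $x_s$ or $y_s$, and the others to $x_t$ or $y_t$. So it suffices to derive a contradiction from $\mathcal A_{N_0}\models Q$. With $M^-=M\setminus\{\mu\}$, we have
$$\mathcal A_{N_0}=\mathcal B\ \cup\ M^-[x_s,y_t]\ \cup\ M^-[x_t,y_s],$$
where
$$\mathcal B=(\mathcal A\setminus\{\rho\})[x_s,y_s]\ \cup\ (\mathcal A\setminus\{\lambda\})[x_t,y_t].$$

In $\mathcal A_{N_0}$, dissociate $(x_s,y_t)$ and then $(x_t,y_s)$. Each pair shares only $|M|-1$ assertions, so by minimality of the weight the result is still a support. It consists of $\mathcal B$ and four copies of $M^-$, each joining one of $x_s,y_s,x_t,y_t$ to its own fresh individual. Sending these fresh individuals to $y_s,x_s,y_t,x_t$ respectively maps the result into $\mathcal B$. Hence $\mathcal B$ is a support, and it lies in $\mathcal K$.

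In $\mathcal B$, dissociate $(x_s,y_s)$ and then $(x_t,y_t)$. Each time the weight is $(|M|,\,|L|+|R|-1)$, so the result is again a support. It maps into $\mathcal A^{uv}$: send $x_s,x_t$ to $u$ and their fresh copies to $u'$, and send $y_s,y_t$ to $v$ and their fresh copies to $v'$. Thus $\mathcal A^{uv}\models Q$, contradicting tightness. ∎

The last ingredient concerns only graphs.

**Claim 9.** *If $\mathrm{dist}(N')$ is finite and $\mathrm{dist}(N)\ge\mathrm{dist}(N')$, then there is a morphism $N\to N'$.*

*Proof.* Let $s=w_0,w_1,\dots,w_k=t$ be a shortest path in $N'$, so that $k$ is odd and at least $3$. Let $\delta$ denote the distance from $s$ in $N$. Its finite values are odd on $X$, and even and positive on $Y$. Hence
$$x\mapsto w_{\min(\delta(x),\,k-2)},\qquad y\mapsto w_{\min(\delta(y),\,k-1)}$$
sends $X$ into $X'$ and $Y$ into $Y'$.

An edge $sx$ goes to $sw_1$. An edge $yt$ has $\delta(y)\ge k-1$, so it goes to $w_{k-1}t$. An edge $xy$ with $\delta(x),\delta(y)\ge k-1$ goes to $w_{k-2}w_{k-1}$. For any other edge $xy$, the values $\delta(x)$ and $\delta(y)$ are consecutive integers not exceeding $k-1$, and the edge goes to $w_{\delta(x)}w_{\delta(y)}$. ∎

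*Proof of Theorem 5.* Let
$$d=\sup\{\mathrm{dist}(N)\mid \mathcal A_N\models Q\}.$$
This set contains $3$, because the path with three edges is encoded by a copy of $\mathcal A$. All its members are finite by Claim 8, although $d$ may be infinite. We show that, for every network $N'$,
$$\mathcal A_{N'}\models Q\quad\text{iff}\quad N'\text{ satisfies }\mathsf{Reach}_d. \tag{2}$$

If $\mathcal A_{N'}\models Q$, then $\mathrm{dist}(N')$ is finite and at most $d$. Conversely, suppose that $\mathrm{dist}(N')$ is finite and at most $d$. Then some network $N$ has $\mathcal A_N\models Q$ and $\mathrm{dist}(N)\ge\mathrm{dist}(N')$. Claim 9 gives $\mathcal A_N\to\mathcal A_{N'}$, so $\mathcal A_{N'}\models Q$.

Now let $N$ be a partitioned network. Since $\mathcal A$ is fixed, we can build $\mathcal A_N\in\mathcal K$ in polynomial time. Make an assertion endogenous iff it comes from an endogenous edge. Deleting an edge of $N$ deletes exactly the corresponding assertion of $\mathcal A_N$. So by (2), the lineage of $\mathcal A_N$ for $Q$ is the lineage of $N$ for $\mathsf{Reach}_d$. Both hardness results follow from Proposition 3. ∎

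This completes the proof of Theorem 4.

## 5. Recovering the Dichotomy for OMQs in $\mathcal{ELHI}_\bot$

The same tools give the dichotomy of [BFL24a, §5]. Like the original, it relies on the classification of UCQs. Probabilistic evaluation of a *safe* UCQ is in FP [DS12], whereas $\mathsf{PQE}(\frac12;1)$ is #P-hard for every unsafe UCQ [KS21]. A query is *connected* if every set of facts that satisfies it has a connected subset that does.

**Corollary 10.** *Let $Q=(\mathcal T,q)$ be an OMQ over a finite signature, where $\mathcal T$ is an $\mathcal{ELHI}_\bot$ TBox and $q$ is connected and $\emptyset$-hom-closed. Then $\mathsf{SVC}_Q$ and $\mathsf{SPPQE}_Q$ are polynomial-time equivalent. They are in FP if $Q$ is equivalent to a safe UCQ, and #P-hard otherwise.*

*Proof.* We may assume that $Q$ is neither always true nor always false. If two ABoxes with no common individual both violate $Q$, then so does their union. Indeed, take for each a model that violates $q$, renaming elements so that the domains are disjoint. The union of these models is a model of $\mathcal T$ and of both ABoxes, and it violates $q$ because $q$ is connected.

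Now add to an input with lineage $\varphi$ a total of $k+1$ fresh disjoint copies of an inclusion-minimal support of $Q$, each with exactly one endogenous assertion. The lineage becomes $\varphi_k$, so Lemma 2 reduces $\mathsf{SPPQE}_Q$ to $\mathsf{SVC}_Q$.

Conversely, the integrand in (1) is $F_\psi(p)-F_{\psi'}(p)$, where $\psi$ is the lineage with $\alpha$ deleted and $\psi'$ is the lineage with $\alpha$ made exogenous. An oracle for $\mathsf{SPPQE}_Q$ yields both polynomials by interpolation, and hence the integral.

If $Q$ is equivalent to a UCQ, the classification of UCQs applies. Otherwise, apply Lemma 1 and Theorem 5, with $\mathcal K$ the class of all ABoxes. ∎

## 6. Discussion and Open Questions

Theorem 5 does not mention ontologies. Moreover, the construction in Lemma 1 preserves every first-order sentence without equality or constants. So Theorem 4 holds for all ontologies made of such sentences over unary and binary predicates, including those of non-Horn logics such as $\mathcal{ALCHI}$.

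Taking $\mathcal K$ to be the class of all ABoxes gives the non-rewritable case of the probabilistic dichotomy in [BFL24a, §6.3]. No separate argument is needed when the failure of rewritability comes from the consistency check.

The proof has three limits. It uses exogenous assertions, so it does not address purely endogenous inputs. It uses arity at most two, in the analysis of dissociation. Finally, it says nothing about $\mathsf{SVC}_Q$ when $Q$ is equivalent to an unsafe UCQ that is disconnected or has constants, a case that [BFL24a] leaves open.
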